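# The basin of attraction of alternating minimization: shape, optimality, and acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x,s)$ be smooth and convex in each variable separately. From which starting points does alternating minimization reach the minimizer? Let $\rho<1$ be the largest canonical correlation between the two blocks of the Hessian, and let $\tau$ bound the third derivatives. Spokoiny (2025) proved convergence from a ball of radius of order $(1-\rho)/\tau$. Under the same smoothness condition, we prove convergence at the exact linearized rate from an explicit ellipsoid. Its semi-axes range from $(1-\rho)/\tau$ up to order $\sqrt{1-\rho}/\tau$, and its constant is sharp. The shape is optimal for every Hessian: for each starting point outside a fixed multiple of the ellipsoid, there is an admissible function on which alternating minimization and all its over-relaxed versions fail. An explicit relaxation schedule attains the Chebyshev rate on a fixed fraction of the ellipsoid, whereas Young's constant relaxation does not. The convergence result extends to any number of blocks and to arbitrary norms.

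*AMS Subject Classification:* Primary 90C26, 65K10. Secondary 62F10.

*Keywords:* partial optimization; alternating minimization; region of attraction; over-relaxation.

## 1 Introduction

Consider a function $f(\upsilon)=f(x,s)$ of $x\in\mathbb R^p$ and $s\in\mathbb R^q$ with a minimizer $\upsilon^*=(x^*,s^*)$. Suppose that $F=\nabla^2f(\upsilon^*)$ is positive definite, and put
$$
D=F_{xx}^{1/2},\qquad H=F_{ss}^{1/2},\qquad P=D^{-1}F_{xs}H^{-1},\qquad \rho=\|P\|<1 .
$$
The function is convex in $x$ and in $s$, but need not be jointly convex. Smoothness is measured in the metric given by $D$ and $H$. A constant $\tau_3$ bounds the pure third derivatives, and $\tau_{12}$ bounds the mixed ones; see condition $(\mathcal T)$ in Section 2. Throughout,
$$
\tau=(\tau_3+3\tau_{12})/2 .
$$
We study three procedures built from partial minimizations.

**Setup 1: Alternating optimization (AO).** Starting from $x_0$, compute
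$$
s_t=\operatorname*{argmin}_s f(x_{t-1},s),\qquad x_t=\operatorname*{argmin}_x f(x,s_t).
$$
For a quadratic $f$, the error contracts by the factor $\rho^2$ per cycle. For other $f$, convergence depends on $x_0$.

**Setup 2: Over-relaxation.** The $k$th partial update is lengthened by a factor $\omega_k\in[1,2]$. This can speed up the final convergence, but it can also lose starting points from which plain AO succeeds.

**Setup 3: Several blocks.** The variable is split into $K$ blocks, which are updated cyclically.

**Prior works.** Convergence from a sufficiently small neighborhood is classical; see Ortega and Rheinboldt (1970) and Bezdek and Hathaway (2003). Andresen and Spokoiny (2015) treat random objectives. Spokoiny (2025) asks how the size and shape of this neighborhood depend on curvature and smoothness, and Theorem 3.2 of that paper is the closest earlier result. With the above $D,H$, it gives the rate $\rho^*$ per cycle under the main requirement
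$$
\rho^2+(1+\rho_\circ^2)\,\tau_\circ\,\|D(x_0-x^*)\|\le\rho^*<1. \tag{1.1}
$$
The constants there satisfy $\rho_\circ\ge3\rho/2$ and $\tau_\circ\ge(\rho+\frac12)\tau_{12}+\frac34\rho^2\tau_3$. For $\rho\ge3/4$, condition (1.1) therefore implies
$$
\|D(x_0-x^*)\|<(1-\rho)/\tau . \tag{1.2}
$$

For linear problems, acceleration by over-relaxation goes back to Young (1954) and Golub and Varga (1961). Accelerated local rates for nonlinear problems are obtained by Oseledets et al. (2021) for low-rank AO, by Chen and Xu (2026) for Sinkhorn iterations, and by Zheng and Chen (2026) for alternating projections. These rates hold in a sufficiently small neighborhood. The non-asymptotic bounds of Barré et al. (2020) for Anderson acceleration give a speed-up when the nonlinear part of the map has a Lipschitz constant of order at most $1-\rho$. In our setting, that is again the scale (1.2).

Inner estimates of a region of attraction by a quadratic Lyapunov function are standard in control theory (Khalil, 2002, Section 8.2), and our convergence proofs follow this idea. We are not aware of an earlier matching outer estimate for AO, or of an accelerated scheme known to work on a region of optimal shape.

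**This paper's contribution.** Define the ellipsoid of initial errors
$$
\mathcal E=\Bigl\{u\in\mathbb R^p:\ \bigl\|(I-PP^\top)^{-1/2}Du\bigr\|<\frac1\tau\sqrt{\frac{1-\rho}{1+\rho}}\Bigr\}. \tag{1.3}
$$

**(1) Convergence.** AO converges at the rate $\rho^2$ per cycle whenever $x_0-x^*\in\mathcal E$ (Theorem 3.1). Along a singular direction of $P$ with singular value $\sigma$, the semi-axis of $\mathcal E$ in the metric $D$ is
$$
\frac{1-\rho}{\tau}\sqrt{\frac{1-\sigma^2}{1-\rho^2}} .
$$
Thus (1.2) is the ball inscribed in $\mathcal E$. In all directions with $\sigma$ bounded away from one, the admissible error grows from order $(1-\rho)/\tau$ to order $\sqrt{1-\rho}/\tau$. For $\rho>1/2$, the constant in (1.3) is sharp (Proposition 3.2).

**(2) Optimality for every Hessian and every direction.** Let $\tau_3=\tau_{12}$. The initial errors from which convergence is guaranteed form a set between $\mathcal E$ and $C_0\mathcal E$, where $C_0$ is an absolute constant. The outer bound also holds for all over-relaxed procedures, even if the $\omega_k$ are chosen with full knowledge of $f$ (Theorem 4.1 and Corollary 4.2).

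**(3) Acceleration.** From $\mathcal E/250$, an explicit schedule reaches relative accuracy $\epsilon$ in $O((1-\rho)^{-1/2}\log(1/\epsilon))$ steps (Theorem 5.1). Plain AO needs order $(1-\rho)^{-1}\log(1/\epsilon)$ steps in the worst case. Young's constant parameter can already fail at the scale (1.2), even along the longest axes of $\mathcal E$ (Proposition 5.2).

**(4) Several blocks and other norms.** Theorem 6.1 extends the convergence result to $K$ blocks and any norm, including the sup-norm. In the Euclidean norm it gives an ellipsoid in closed form, at the cost of a factor $\log K$. We claim no matching lower bound for this extension.

**Organization of the paper.** Section 2 treats one partial minimization. Sections 3–6 present contributions (1)–(4) in this order, with statements first and proofs last. Appendix A contains the facts about three-term recursions used in Sections 4 and 5.

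## 2 Partial optimization

The procedures commute with blockwise affine changes of variables. We therefore use $D(x-x^*)$ and $H(s-s^*)$ as coordinates. Then $\upsilon^*=0$, $\nabla f(0)=0$, and the quadratic part of $f$ is
$$
f_0(x,s)=\tfrac12\|x\|^2+\tfrac12\|s\|^2+\langle x,Ps\rangle .
$$
Let $\mathcal X\subseteq\mathbb R^p$ and $\mathcal S\subseteq\mathbb R^q$ be the closed balls of radius $r\in(0,\infty]$ about zero. The function $f$ is $C^3$ on a product of open convex sets containing $\mathcal X\times\mathcal S$.

**$(\mathcal T)$** *The function $f(\cdot,s)$ is strictly convex for $s\in\mathcal S$, and $f(x,\cdot)$ is strictly convex for $x\in\mathcal X$. Moreover,*
$$
\begin{aligned}
\|\nabla^3_{xxx}f\|,\ \|\nabla^3_{sss}f\|&\le\tau_3 &&\text{on }\mathcal X\times\mathcal S,\\
\|\nabla^3_{xss}f\|,\ \|\nabla^3_{xxs}f\|&\le\tau_{12} &&\text{on }(\{0\}\times\mathcal S)\cup(\mathcal X\times\{0\}).
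\end{aligned}
$$

The norm of a trilinear form is its supremum over triples of unit vectors. Arguments in which the form is symmetric may be taken equal without changing this supremum (Banach, 1938).

**Remark 2.1.** This is condition $(\mathcal T^*_{3,\mathcal X,\mathcal S})$ of Spokoiny (2025) with a common radius. That paper also allows metrics with $D^2\le F_{xx}$ and $H^2\le F_{ss}$. Derivative bounds in such metrics imply the above ones with the same constants. If convexity holds only on the balls and each minimization is restricted to them, our convergence proofs are unchanged.

Identify $x$ with $(x,0)$ and $s$ with $(0,s)$. For a vector $z$ in one block, let $\Phi(z)$ be the partial minimizer of $f$ in the other block. With $z_{2t}=x_t$ and $z_{2t-1}=s_t$, AO reads $z_{k+1}=\Phi(z_k)$. Its over-relaxed version is
$$
z_{k+1}=\omega_k\Phi(z_k)+(1-\omega_k)z_{k-1},\qquad \omega_0=1,\quad\omega_k\in[1,2]. \tag{2.1}
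$$
For $f=f_0$ we have $\Phi(z)=Qz$, where
$$
Q=-\begin{pmatrix}0&P\\P^\top&0\end{pmatrix},\qquad Q=Q^\top,\qquad \|Q\|=\rho .
$$
The next statement is a variant of the bias expansion in Theorem 2.5 of Spokoiny (2025), with the constant that we need.

**Proposition 2.1.** *Assume $(\mathcal T)$. Let $z$ lie in one block, and let $b<\infty$ satisfy $\|z\|\le b\le r$ and $\|Qz\|+\tau b^2\le b$. Then $\Phi(z)$ exists and*
$$
\|\Phi(z)-Qz\|\le\tau b^2 .
$$

*Proof.* By symmetry, take $z=s$. For $\|x\|\le b$, Taylor's formula and $(\mathcal T)$ give
$$
\begin{aligned}
\|\nabla_xf(x,s)-\nabla_xf(0,s)-\nabla^2_{xx}f(0,s)x\|&\le\tau_3b^2/2,\\
\|\nabla_xf(0,s)-Ps\|&\le\tau_{12}b^2/2,\\
\|\nabla^2_{xx}f(0,s)x-x\|&\le\tau_{12}b^2 .
\end{aligned}
$$
Hence $x-\nabla_xf(x,s)$ lies within distance $\tau b^2$ of $-Ps=Qz$. The continuous map $x\mapsto x-\nabla_xf(x,s)$ thus sends the ball of radius $b$ into itself. By Brouwer's theorem it has a fixed point. By strict convexity, this point is $\Phi(z)$. ∎

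## 3 Alternating optimization

We first describe the relevant norm in the quadratic case, where $z_k=Q^kz_0$. Define
$$
N(z)^2=\sum_{k\ge0}\|Q^kz\|^2=\langle z,(I-Q^2)^{-1}z\rangle,\qquad \gamma=(1-\rho^2)^{-1/2}.
$$
Then
$$
\|z\|\le N(z)\le\gamma\|z\|,\qquad N(Qz)^2=N(z)^2-\|z\|^2,\qquad N(Qz)\le\rho N(z). \tag{3.1}
$$
For a general $f$, step $k$ adds an error of order $\tau\|z_k\|^2$. These errors may all point in the slowest direction and add up to about $\tau N(z_0)^2$, while that direction tolerates a displacement of only $(1-\rho)/\tau$. This suggests the quantity
$$
\theta(z)=\tau\gamma(1+\rho)N(z)=\tau\sqrt{\frac{1+\rho}{1-\rho}}\;N(z).
$$
In the present coordinates, $\mathcal E=\{x:\theta(x)<1\}$.

**Theorem 3.1.** *Assume the following conditions:*

- *$f$ satisfies $(\mathcal T)$ with $r\ge\|x_0\|$;*
- *$\theta_0=\theta(x_0)<1$.*

*Then all AO iterates exist. With $\theta_k=\theta(z_k)$ and $\lambda_k=\rho+(1-\rho)\theta_k$,*
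$$
\theta_{k+1}\le\lambda_k\theta_k,\qquad \|z_{k+1}\|\le\lambda_k\|z_k\|,\qquad \lambda_k\le\lambda_0<1. \tag{3.2}
$$
*Moreover, if $\rho>0$, then*
$$
\|z_k\|\le(1-\theta_0)^{-1/\rho}\,\rho^k\,\|x_0\|,\qquad k\ge0. \tag{3.3}
$$

**Proposition 3.2.** *Let $\rho>1/2$, let $\tau_3,\tau_{12}\ge0$ be arbitrary with $\tau>0$, and put $r=(1-\rho)/\tau$. There is a function $f$ with quadratic part $f_0$ and unique minimizer $0$ that satisfies $(\mathcal T)$ and has the following property. For some $x_0$ with $\|x_0\|=r$ and $\theta(x_0)=1$, AO gives $x_t=x_0$ for all $t$.*

**Remark 3.1.** In the original coordinates, $N(x_0)=\|\breve F^{-1/2}F_{xx}(x_0-x^*)\|$. Here $\breve F=F_{xx}-F_{xs}F_{ss}^{-1}F_{sx}$ is the efficient information matrix of semiparametric theory.

**Remark 3.2.** In regular statistical models with sample size $n$, one has $\tau\asymp n^{-1/2}$. Suppose that the normalized pilot satisfies $\mathbb E\,x_0x_0^\top\le I$ and that $r^2\gg p$. Then
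$$
\mathbb E\,\theta(x_0)^2\le\frac{2\tau^2}{1-\rho}\operatorname{tr}\bigl((I-PP^\top)^{-1}\bigr).
$$
If at most $p_0$ singular values of $P$ exceed $1/2$, Markov's inequality shows that AO converges with high probability when
$$
n\gg\frac p{1-\rho}+\frac{p_0}{(1-\rho)^2}.
$$
For $\|x_0\|^2\asymp p$, condition (1.2) needs $n\gtrsim p/(1-\rho)^2$.

### 3.1 Alternating optimization. Proofs

**Proof of Theorem 3.1.** If some iterate is zero, so are all later ones. Let $z\ne0$ lie in one block, with $\|z\|\le r$ and $\theta=\theta(z)<1$. Put $\mu=N(Qz)/N(z)\le\rho$. By (3.1), $\|z\|^2=(1-\mu^2)N(z)^2$. The Cauchy–Schwarz inequality gives
$$
\|z\|^4\le N(z)^2\langle z,(I-Q^2)z\rangle=N(z)^2\bigl(\|z\|^2-\|Qz\|^2\bigr),
$$
and therefore $\|Qz\|\le\mu\|z\|$. Next,
$$
\gamma\tau\|z\|^2=\gamma\tau(1+\mu)(1-\mu)N(z)^2\le\theta(1-\mu)N(z). \tag{3.4}
$$
Since $N(z)\le\gamma\|z\|$, this also gives $\tau\|z\|^2\le\theta(1-\mu)\|z\|$. Hence
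$$
\|Qz\|+\tau\|z\|^2\le\{\mu+\theta(1-\mu)\}\|z\|\le\|z\|,
$$
and Proposition 2.1 applies with $b=\|z\|$. Together with (3.4), it yields
$$
\begin{aligned}
\|\Phi(z)\|&\le\{\mu+\theta(1-\mu)\}\|z\|,\\
N(\Phi(z))&\le N(Qz)+\gamma\tau\|z\|^2\le\{\mu+\theta(1-\mu)\}N(z).
\end{aligned}
$$
The factor in braces increases with $\mu$, so it is at most $\rho+(1-\rho)\theta$. Now (3.2) follows by induction.

The first inequality in (3.2) is equivalent to $1-\theta_{k+1}\ge(1-\theta_k)\{1+(1-\rho)\theta_k\}$. Consequently,
$$
\prod_{j<k}\{1+(1-\rho)\theta_j\}\le(1-\theta_0)^{-1}.
$$
Bernoulli's inequality gives $\lambda_j\le\rho\{1+(1-\rho)\theta_j\}^{1/\rho}$, and (3.3) follows. ∎

**Proof of Proposition 3.2.** Choose unit vectors $\mathbf e_x,\mathbf e_s$ with
$$
P\mathbf e_s=-\rho\,\mathbf e_x,\qquad P^\top\mathbf e_x=-\rho\,\mathbf e_s,
\qquad\text{and put}\quad \xi=\langle x,\mathbf e_x\rangle,\quad\eta=\langle s,\mathbf e_s\rangle. \tag{3.5}
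$$
Let
$$
f=f_0-\frac{\tau_3}6(\xi^3+\eta^3)-\frac{\tau_{12}}2(\xi^2\eta+\xi\eta^2).
$$
The bounds on the third derivatives hold everywhere. On $\mathcal X\times\mathcal S$, both partial Hessians have eigenvalues at least $1-(\tau_3+\tau_{12})r\ge2\rho-1>0$. On the same set,
$$
f(\upsilon)\ge\Bigl(\frac{1-\rho}2-\frac{\tau r}3\Bigr)\|\upsilon\|^2=\frac{1-\rho}6\|\upsilon\|^2 .
$$
Both constants remain positive for slightly larger balls, and we take the product of such open balls as the domain. The point $(r\mathbf e_x,r\mathbf e_s)$ is stationary because $(1-\rho)r=\tau r^2$. Thus $x_0=r\mathbf e_x$ has the stated properties. ∎

## 4 A lower bound on the starting error

The next theorem shows that no direction of $\mathcal E$ can be enlarged by more than an absolute factor. The function in it is defined on the whole space and satisfies a full-dimensional smoothness bound.

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. For all $p,q\ge1$, every $P$ with $\rho=\|P\|<1$, and every $x_0\ne0$, there is $f\in C^\infty(\mathbb R^{p+q})$ such that:*

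- *$0$ is the unique global minimizer of $f$, and $\nabla^2f(0)=\nabla^2f_0$;*
- *$\nabla^2_{xx}f\ge I/4$ and $\nabla^2_{ss}f\ge I/4$ everywhere;*
- *$\|\nabla^3f\|\le C_1\sqrt{1-\rho}\,/N(x_0)$ everywhere;*
- *for every sequence $(\omega_k)$ as in (2.1), the iterates started at $x_0$ satisfy $\liminf_k\|z_k\|>0$.*

**Corollary 4.2.** *Fix $P$ and $\tau_3=\tau_{12}>0$. Consider all $f$ with quadratic part $f_0$ and unique global minimizer $0$ that satisfy $(\mathcal T)$ with $r=\infty$. Let $\mathcal A$ be the set of $x_0$ from which AO converges to $0$ for every such $f$. Let $\mathcal A'$ be the set of $x_0$ such that, for every such $f$, some procedure (2.1) converges to $0$. Then, with $C_0=3C_1$,*
$$
\mathcal E\subseteq\mathcal A\subseteq\mathcal A'\subseteq C_0\,\mathcal E .
$$

### 4.1 Lower bound. Proofs

**Proof of Theorem 4.1.** Put $\delta=1-\rho$. Replacing $f$ by $\lambda^{-2}f(\lambda\,\cdot)$ preserves the first two properties, multiplies third derivatives by $\lambda$, and divides trajectories by $\lambda$. It therefore suffices to treat the case $N(x_0)^2=\delta$ and to obtain $\|\nabla^3f\|\le C_1$.

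The construction places a trap on the slowest direction and lets all other directions push the iterates towards it.

*Step 1: the function.* Use (3.5), changing the signs of both unit vectors if necessary so that $\langle x_0,\mathbf e_x\rangle\ge0$. With $x'=x-\xi\mathbf e_x$ and $s'=s-\eta\mathbf e_s$,
$$
f_0(x,s)=\frac{1+\rho}4(\xi-\eta)^2+\frac\delta4(\xi+\eta)^2+f_0(x',s').
$$
Fix an even function $\psi\in C^\infty(\mathbb R)$ such that
$$
\psi(t)=t^2/4\ \text{ near }0,\qquad 0\le\psi'\le\tfrac12\ \text{ on }[0,\infty),\qquad \psi'=0\ \text{ on }[2,\infty),\qquad \psi''\ge-\tfrac14 .
$$
For example, take for $\psi'$ a narrow symmetric mollification of the odd piecewise linear function through $(0,0)$, $(\frac12,\frac14)$, $(\frac32,0)$ that vanishes beyond $\frac32$.

Put $\ell=\delta/1000$. For a scalar $y$ and a vector $v$, let
$$
R(y,v)=\sqrt{y^2+\|v\|^2+\ell^2},\qquad \Gamma(y,v)=\|v\|^2\{R(y,v)-y-\ell\}.
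$$
Define
$$
f(x,s)=\frac{1+\rho}4(\xi-\eta)^2+\delta\ell^2\psi\Bigl(\frac{\xi+\eta}\ell\Bigr)+f_0(x',s')+\Gamma(\xi,s')+\Gamma(\eta,x'). \tag{4.1}
$$

*Step 2: the first three properties.* Near zero, $f=f_0+O(\|\upsilon\|^3)$. Further, $\Gamma(y,v)\ge-\ell\|v\|^2$, $f_0(x',s')\ge\frac\delta2(\|x'\|^2+\|s'\|^2)$, and $\psi>0$ away from zero. Hence $f(\upsilon)>0=f(0)$ for $\upsilon\ne0$.

The function $\Gamma$ is convex in $y$. The function $t\mapsto t(\sqrt{y^2+\ell^2+t}-y)$ is increasing and convex on $[0,\infty)$, so $\Gamma(y,v)+\ell\|v\|^2$ is convex in $v$. For fixed $s$, (4.1) is the sum of a function of $\xi$ and a function of $x'$. Their curvatures are at least $\frac12-\frac14$ and $1-2\ell$, respectively. The same holds with the blocks exchanged.

Along any line traversed at unit speed, $|R'|\le1$, $|R''|\le1/R$, and $|R'''|\le3/R^2$. The function $\|v\|^2$ and its first two derivatives are bounded by $R^2$, $2R$, and $2$. By Leibniz's rule, $|(\|v\|^2R)'''|\le15$, and so $|\Gamma'''|\le21$. Therefore
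$$
\|\nabla^3f\|\le C_1:=42+3000\sup|\psi'''| .
$$

*Step 3: the iteration.* Write $z_k=(y_k,v_k)$, where $(y,v)$ stands for $(\xi,x')$ or $(\eta,s')$ according to the parity of $k$. Likewise write $\Phi(z_k)=(Y_k,V_k)$. The stationarity equations are
$$
\frac{1+\rho}2(Y_k-y_k)+\delta\ell\,\psi'\Bigl(\frac{Y_k+y_k}\ell\Bigr)-\|v_k\|^2\Bigl(1-\frac{Y_k}{R(Y_k,v_k)}\Bigr)=0 \tag{4.2}
$$
and
$$
(1+\mu_k)V_k=Qv_k,\qquad \mu_k=2\{R(y_k,V_k)-y_k-\ell\}+\frac{\|V_k\|^2}{R(y_k,V_k)} . \tag{4.3}
$$
With $\beta_k=\omega_k-1$, recursion (2.1) gives
$$
y_{k+1}-y_k=(1+\beta_k)(Y_k-y_k)+\beta_k(y_k-y_{k-1}). \tag{4.4}
$$

*Step 4: the trap.* The left side of (4.2) increases with $Y_k$. If $y_k\ge\ell$, it is nonpositive at $Y_k=y_k$, and so $Y_k\ge y_k$.

Suppose that $k$ is the first index with $y_k\ge\ell$. The last term of (4.4) is then nonnegative; for $k=0$ it is absent. By induction, $y_j$ is nondecreasing for $j\ge k$. Thus $\|z_j\|\ge\ell$ for all $j\ge k$, which is the required conclusion.

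It remains to exclude the case $y_k<\ell$ for all $k$. We assume this case from now on.

*Step 5: an upper bound on the accumulated energy.* Let $\pi_k$, $g_{k,j}$, and $t_k$ be as in Lemma A.1 for the sequence $(\beta_k)$. Let $m$ be the first index with $t_m>1/(2\delta)$. Then $t_m\le2t_{m-1}+2\le3/\delta$.

We have $Y_k=(y_{k+1}+\beta_ky_{k-1})/(1+\beta_k)<\ell$. Hence $1-Y_k/R(Y_k,v_k)\ge1-2^{-1/2}>1/4$, and (4.2) implies
$$
Y_k-y_k\ge\tfrac14\|v_k\|^2-\delta\ell .
$$
Apply Lemma A.1 with $A=1$. Since $y_0\ge0$, for $k\le m$ we obtain
$$
\ell>y_k\ge\frac14\sum_{j<k}g_{k,j}\|v_j\|^2-3\ell .
$$
Consequently,
$$
y_k\ge-3\ell,\qquad \sum_{j<k}g_{k,j}\|v_j\|^2\le16\ell,\qquad k\le m. \tag{4.5}
$$

By (4.3), $\|V_k-Qv_k\|=|\mu_k|\,\|V_k\|$. If $\mu_k<0$, then $|\mu_k|\le2\ell$ and $\|V_k\|\le2\|v_k\|$. If $\mu_k\ge0$, then $\|V_k\|\le\|v_k\|$; moreover, (4.5) and $R(y,v)\le|y|+\|v\|+\ell$ give $\mu_k\le12\ell+3\|v_k\|$. In both cases, for $k\le m$,
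$$
\|V_k-Qv_k\|\le12\ell\|v_k\|+3\|v_k\|^2\le36\ell^2+4\|v_k\|^2 .
$$
Lemma A.1 with $A=Q$ and (4.5) now give
$$
\|v_k-\pi_k(Q)v_0\|\le108\ell^2/\delta+64\ell\le65\ell,\qquad k\le m .
$$
Using (4.5) once more and $\ell=\delta/1000$, we conclude that
$$
\sum_{j<m}g_{m,j}\|\pi_j(Q)v_0\|^2\le32\ell+2(65\ell)^2\,\frac3\delta<\frac\delta{16}. \tag{4.6}
$$

*Step 6: a lower bound on the same sum.* Fix $\sigma\in[0,\rho]$. Lemma A.1 with $A=1$ and $d_j=-(1-\sigma)\pi_j(\sigma)$ gives
$$
\pi_k(\sigma)=1-(1-\sigma)\sum_{j<k}g_{k,j}\pi_j(\sigma)\ge1-(1-\sigma)t_k .
$$
Let $m_\sigma\le m$ be the first index with $t_{m_\sigma}>1/\{2(1-\sigma)\}$. For $j<m_\sigma$ we have $\pi_j(\sigma)\ge1/2$ and $g_{m,j}\ge g_{m_\sigma,j}$. Therefore
$$
\sum_{j<m}g_{m,j}\pi_j(\sigma)^2\ge\frac{t_{m_\sigma}}4\ge\frac1{8(1-\sigma^2)} .
$$
Since $\pi_j^2$ is even, the outer inequality holds for all $|\sigma|\le\rho$. By the spectral theorem, the left side of (4.6) is at least $N(v_0)^2/8$. But $0\le y_0<\ell$, so
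$$
N(v_0)^2=\delta-\frac{y_0^2}{1-\rho^2}\ge\delta-\frac{\ell^2}\delta\ge\frac\delta2 .
$$
This contradicts (4.6). ∎

**Proof of Corollary 4.2.** The first inclusion is Theorem 3.1, and the second is immediate. Here $\tau=2\tau_3$, so $\theta(x_0)\le2\sqrt2\,\tau_3N(x_0)/\sqrt{1-\rho}$. If $\theta(x_0)\ge3C_1$, then $C_1\sqrt{1-\rho}/N(x_0)\le\tau_3$. The function of Theorem 4.1 is then admissible, and $x_0\notin\mathcal A'$. ∎

## 5 Over-relaxed alternating optimization

Let $1/2\le\rho<1$. Define $\alpha>0$ by $\cosh\alpha=1/\rho$. Then
$$
\mathrm e^{-\alpha}=\frac\rho{1+\sqrt{1-\rho^2}},\qquad \alpha\ge\sqrt{1-\rho^2}.
$$
Put $c_0=1$, $c_1=1/\rho$, $\omega_0=1$, and for $k\ge1$,
$$
(k+3)c_{k+1}=\frac{2k+3}\rho\,c_k-kc_{k-1},\qquad \omega_k=1+\frac k{k+3}\,\frac{c_{k-1}}{c_{k+1}} . \tag{5.1}
$$
The sequence $c_k$ increases, so $\omega_k\in[1,2)$. As with Chebyshev's method, the schedule requires knowledge of $\rho$.

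For a quadratic $f$, this is a Gegenbauer polynomial iteration. Related iterations are used for linear problems by Berthier et al. (2020). The new point is the region on which the nonlinear iteration retains the accelerated rate.

**Theorem 5.1.** *Assume the following conditions:*

- *$f$ satisfies $(\mathcal T)$ with $r\ge4\|x_0\|$, and $\rho\ge1/2$;*
- *$\theta(x_0)\le1/250$.*

*Then the iterates (2.1) with the parameters (5.1) exist, and*
$$
\|z_k\|\le\frac{2\|x_0\|}{c_k}\le13\,(1+k\alpha)^{3/2}\,\mathrm e^{-k\alpha}\,\|x_0\|,\qquad k\ge0 . \tag{5.2}
$$

**Remark 5.1.** No schedule depending only on $\rho$ has a better exponent. Indeed, for a quadratic $f$ one has $z_k=\pi_k(Q)x_0$, where $\deg\pi_k\le k$ and $\pi_k(1)=1$. By Chebyshev's extremal property, $\max_{|\sigma|\le\rho}|\pi_k(\sigma)|\ge1/\cosh(k\alpha)\ge\mathrm e^{-k\alpha}$. By Corollary 4.2, for $\tau_3=\tau_{12}$ the starting region in Theorem 5.1 is also optimal up to an absolute factor.

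The gradual increase of $\omega_k$ matters. In the directions with $P^\top x_0=0$, Theorem 5.1 allows $\|x_0\|\asymp\sqrt{1-\rho}/\tau$. The classical constant parameter does not.

**Proposition 5.2.** *Let $\rho\ge1/2$ and $\tau_3>0$, and use Young's parameter $\omega_k=2/(1+\sqrt{1-\rho^2})$ for all $k\ge1$. There is a function $f$ with the first two properties of Theorem 4.1 and $\|\nabla^3f\|\le\tau_3$, for which the iterates fail to converge to $0$ whenever*
$$
P^\top x_0=0,\qquad \|x_0\|\ge15\,C_1(1-\rho)/\tau_3 .
$$

### 5.1 Over-relaxation. Proofs

**Proof of Theorem 5.1.** Let $\beta_k=k/(k+3)$, and let $\pi_k$ be the corresponding polynomials of Lemma A.2. Then $c_k=\pi_k(1/\rho)$ and $\omega_kc_{k+1}=(1+\beta_k)c_k/\rho$. Put $u_k=c_kz_k$ and $d_k=\Phi(z_k)-Qz_k$. Recursion (2.1) becomes
$$
u_{k+1}=(1+\beta_k)\Bigl(\frac Q\rho\,u_k+\frac{c_k}\rho\,d_k\Bigr)-\beta_ku_{k-1}. \tag{5.3}
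$$
Set $w_j=(j+\frac32)/c_j$, $N_0=N(x_0)$, and $\Lambda=\sqrt{20\rho}\,N_0$.

We first bound the linear part. For $|\sigma|\le\rho$, let $J(\sigma)=\sum_jw_j\pi_j(\sigma/\rho)^2$. Since $c_j\ge1$, bound (A.3) gives $(\rho^2-\sigma^2)J(\sigma)\le2\rho^2$. Since $|\pi_j|\le1$ on $[-1,1]$, bound (A.4) gives $(1-\rho^2)J(\sigma)\le18\rho$. Adding these, $(1-\sigma^2)J(\sigma)\le20\rho$. Hence
$$
\sum_{j\ge0}w_j\|\pi_j(Q/\rho)x_0\|^2\le\Lambda^2. \tag{5.4}
$$

Let $X_k^2=\sum_{j<k}w_j\|u_j\|^2$. We prove by induction on $k$ that $z_0,\dots,z_k$ exist, that $\|d_j\|\le4\tau\|z_j\|^2$ for $j<k$, and that $X_k\le2\Lambda$. This is trivial for $k=0$.

Assume it for $k$. Lemma A.1 applied to (5.3), together with (A.2), gives for every $i\le k$
$$
\|u_i-\pi_i(Q/\rho)x_0\|\le\sum_{j<i}\Bigl(j+\frac32\Bigr)\frac{c_j}\rho\|d_j\|\le\frac{4\tau}\rho X_k^2\le320\,\tau N_0^2 . \tag{5.5}
$$
Note that $\tau N_0/\sqrt{1-\rho}\le\theta(x_0)\le1/250$. By Minkowski's inequality, (5.4), (5.5), and (A.4),
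$$
X_{k+1}\le\Lambda+320\,\tau N_0^2\sqrt{\frac{9\rho}{1-\rho}}\le\Lambda+\frac{960}{250}\sqrt\rho\,N_0\le2\Lambda .
$$
Furthermore,
$$
\tau N_0^2\le\tau\gamma N_0\|x_0\|=\frac{\theta(x_0)}{1+\rho}\|x_0\|\le\frac{\|x_0\|}{375}.
$$
So (5.5) implies $\|u_k\|\le2\|x_0\|$, and in particular $\|z_k\|\le2\|x_0\|$. It follows that $4\tau\|z_k\|\le8\theta(x_0)\le1$. Proposition 2.1 therefore applies with $b=2\|z_k\|\le r$. It shows that $z_{k+1}$ exists and that $\|d_k\|\le4\tau\|z_k\|^2$, which completes the induction.

The bound $\|u_k\|\le2\|x_0\|$ is the first inequality in (5.2). The second follows from (A.5). ∎

**Proof of Proposition 5.2.** By scaling, it suffices to treat $\tau_3=C_1$ and the function (4.1). If $P^\top x_0=0$, then $y_0=0$ and $Qv_0=0$. Steps 3–5 of the proof of Theorem 4.1 did not use the normalization of $x_0$. Convergence to zero therefore implies (4.6).

For $k\ge1$ we have $\beta_k=\beta:=\mathrm e^{-2\alpha}$. Also $\alpha\le\sqrt{2\delta/\rho}\le2\sqrt\delta$. Let $n=\lceil(2\delta)^{-1/2}\rceil\le\sqrt{2/\delta}$, so that $\beta^n\ge\mathrm e^{-6}$. Since $m^2\ge t_m>1/(2\delta)$, we have $m\ge n$.

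For even $j<n$, $\pi_j(0)^2=\beta^j$, and (A.1) gives $g_{m,j}\ge(n-j)\beta^{n-j}$. The left side of (4.6) is thus at least
$$
\beta^n\,\frac{n^2}4\,\|x_0\|^2\ge\frac{\mathrm e^{-6}}{8\delta}\|x_0\|^2 .
$$
Hence convergence forces $\|x_0\|<15\delta$. ∎

## 6 Several blocks and other norms

Let $f\in C^3(\mathbb R^{\bar p})$ be strictly convex in each of $K$ blocks of variables, with $\nabla f(0)=0$. Suppose that $B=\nabla^2f(0)$ is positive definite, and normalize its diagonal blocks to be identities. Write $B=I+L+L^\top$ with $L$ strictly block lower triangular, and put
$$
M=I+L,\qquad G=-M^{-1}L^\top,\qquad \mathcal R(u)=\nabla f(u)-Bu .
$$
For vectors $u,u'$, let $h_j=(u_1',\dots,u_j',u_{j+1},\dots,u_K)$, with $h_0=u$. One cycle of block minimization maps $u$ to $u'$ exactly when $\nabla_jf(h_j)=0$ for all $j$. Equivalently,
$$
u'=Gu-M^{-1}d(u,u'),\qquad d(u,u')=\bigl(\mathcal R_j(h_j)\bigr)_{j\le K}. \tag{6.1}
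$$
Fix any norm $\|\cdot\|_\circ$ and define the norm
$$
N_\circ(u)^2=\sum_{t\ge0}\|G^tu\|_\circ^2 .
$$
The series converges by (6.3) below. Let $\varrho$ be the operator norm of $G$ with respect to $N_\circ$. Since $N_\circ(Gu)^2=N_\circ(u)^2-\|u\|_\circ^2$, we have $\varrho<1$.

**Theorem 6.1.** *Let $\varkappa>0$ and $\vartheta(u)=2\varkappa\{N_\circ(u)+N_\circ(Gu)\}$. Assume the following conditions:*

- *for $\|u\|_\circ\le r$ and $\|u'\|_\circ\le r$,*
$$
N_\circ\bigl(M^{-1}d(u,u')\bigr)\le\varkappa\bigl(\|u\|_\circ^2+\|u'\|_\circ^2\bigr); \tag{6.2}
$$
- *$\vartheta(u^{(0)})<1$ and $\vartheta(u^{(0)})\le2\varkappa r$.*

*Then the iterates $u^{(t)}$ of cyclic block minimization exist. The values $\vartheta_t=\vartheta(u^{(t)})$ satisfy*
$$
\vartheta_{t+1}\le\{\varrho+(1-\varrho)\vartheta_t\}\,\vartheta_t ,
$$
*and so $u^{(t)}\to0$ at a linear rate.*

**Proposition 6.2.** *For the Euclidean norm,*
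$$
N_\circ(u)=\|B^{-1/2}Mu\|. \tag{6.3}
$$
*If $\|\nabla^3f\|\le\tau_3$ on the ball of radius $\sqrt2\,r$, then (6.2) holds with $\varkappa=2\tau_3\log_2(2K)/\sqrt{\lambda_{\min}(B)}$. In particular, the iteration converges to $0$ whenever*
$$
\|B^{-1/2}(I+L)u^{(0)}\|<\min\Bigl\{\frac{\sqrt{\lambda_{\min}(B)}}{8\tau_3\log_2(2K)},\ \frac r2\Bigr\}.
$$

**Remark 6.1.** Take scalar blocks and the sup-norm. Suppose that $\|\mathcal R(u)\|_\infty\le\tau_\infty\|u\|_\infty^2$ on the cube of radius $r$. By the Taylor expansion in Proposition 2.1, condition $(\mathcal T^*_\infty)$ of Spokoiny (2025) gives this with $\tau_\infty=(\tau_3+2\tau_{21}+\tau_{12})/2$, in the notation of that paper. Then (6.2) holds with
$$
\varkappa=\tau_\infty\sup_{\|d\|_\infty\le1}N_\circ(M^{-1}d).
$$
Thus coordinatewise minimization converges locally under sup-norm smoothness, with no diagonal dominance of $B$.

### 6.1 Several blocks. Proofs

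**Proof of Theorem 6.1.** Consider one cycle, started at $u$. Put
$$
a=2\varkappa N_\circ(u),\qquad b=2\varkappa N_\circ(Gu),\qquad S=a+b=\vartheta(u),\qquad \Delta=a-b .
$$
Primes denote the same quantities for $u'$. Suppose that $S<1$ and $S\le2\varkappa r$, so that $\|u\|_\circ\le r$. We have $a^2-b^2=4\varkappa^2\|u\|_\circ^2$. The number $W=b+(a^2-b^2)/2$ satisfies $1-2W=(1-S)(1+\Delta)$, and hence $W\le S/2$.

The set $\{u':a'\le S\}$ is convex and compact, and on it $\|u'\|_\circ\le r$. On this set, (6.2) gives
$$
2\varkappa N_\circ\bigl(Gu-M^{-1}d(u,u')\bigr)\le W+\frac{a'^2-b'^2}2\le\frac{S+S^2}2\le S .
$$
By Brouwer's theorem, (6.1) has a solution $u'$ in the set. By strict convexity in each block, this solution is the result of the cycle. It satisfies $a'\le W+(a'^2-b'^2)/2$, that is,
$$
(1-S')(1-\Delta')\ge(1-S)(1+\Delta)>0 .
$$
Since $0\le\Delta'\le a'<1$, it follows that $S'\le S$.

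Put $c=(1-\varrho)/(1+\varrho)$. From $b\le\varrho a$ we get $\Delta\ge cS$, and likewise $\Delta'\ge cS'$. Thus $(1-S')(1-cS')\ge(1-S)(1+cS)$, which yields
$$
(1+c)S'\le(1-c)S+c(S^2+S'^2)\le(1-c)S+2cS^2 .
$$
This is $S'\le\varrho S+(1-\varrho)S^2$. The theorem follows by induction. ∎

**Proof of Proposition 6.2.** We have $MG=M-B$ and $M+M^\top=B+I$. Therefore
$$
\|B^{-1/2}MGu\|^2=\|B^{-1/2}Mu\|^2-\|u\|^2 .
$$
Summing along the sequence $G^tu$ shows that $\sum_t\|G^tu\|^2<\infty$ and proves (6.3).

To bound $d(u,u')$, we use the dyadic decomposition from the proof of the Rademacher–Menshov inequality. Let $A^2=\|u\|^2+\|u'\|^2$. All $h_j$ lie in the ball of radius $A$, on which $\mathcal R$ is $\tau_3A$-Lipschitz. With $j(l)=2^l\lfloor j/2^l\rfloor$,
$$
\mathcal R_j(h_j)=\mathcal R_j(u)+\sum_{l=0}^{\lfloor\log_2K\rfloor}\bigl\{\mathcal R_j(h_{j(l)})-\mathcal R_j(h_{j(l+1)})\bigr\}.
$$
Fix $l$. The term in braces vanishes unless $i=j(l)$ is an odd multiple of $2^l$. In that case it is the $j$th block of $\mathcal R(h_i)-\mathcal R(h_{i-2^l})$. For different such $i$, the vectors $h_i-h_{i-2^l}$ are restrictions of $u'-u$ to disjoint sets of blocks. The squared norms of the terms in braces thus sum over $j$ to at most
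$$
\tau_3^2A^2\|u'-u\|^2\le2\tau_3^2A^4 .
$$
Together with $\|\mathcal R(u)\|\le\tau_3A^2/2$, this gives $\|d(u,u')\|\le2\tau_3A^2\log_2(2K)$. Finally, (6.3) gives $N_\circ(M^{-1}d)=\|B^{-1/2}d\|$, and (6.2) follows. The last assertion follows from Theorem 6.1, because $\vartheta\le4\varkappa N_\circ$. ∎

## A Three-term recursions

Fix $\beta_0=0$ and $\beta_k\in[0,1]$ for $k\ge1$. Define polynomials by $\pi_0=1$ and
$$
\pi_{k+1}(\sigma)=(1+\beta_k)\,\sigma\,\pi_k(\sigma)-\beta_k\pi_{k-1}(\sigma).
$$
They satisfy $\pi_k(1)=1$ and $\pi_k(-\sigma)=(-1)^k\pi_k(\sigma)$. For $j<k$, put
$$
g_{k,j}=(1+\beta_j)\sum_{l=j}^{k-1}\ \prod_{i=j+1}^l\beta_i,\qquad t_k=\sum_{j<k}g_{k,j}. \tag{A.1}
$$
Both $g_{k,j}$ and $t_k$ are nondecreasing in $k$.

**Lemma A.1.** *On $[-1,1]$ one has $|\pi_k|\le1$. Also, $k\le t_k\le k^2$ and $t_{k+1}\le2t_k+2$. Let $A$ be symmetric with $\|A\|\le1$, and let*
$$
u_{k+1}=(1+\beta_k)(Au_k+d_k)-\beta_ku_{k-1}.
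$$
*Then*
$$
\|u_k-\pi_k(A)u_0\|\le\sum_{j<k}g_{k,j}\|d_j\| .
$$
*For $A=1$, one has exactly $u_k=u_0+\sum_{j<k}g_{k,j}d_j$.*

*Proof.* By linearity, $u_k=\pi_k(A)u_0+\sum_{j<k}\chi_{k,j}(A)d_j$. Here $\chi_{j,j}=0$, $\chi_{j+1,j}=1+\beta_j$, and afterwards $k\mapsto\chi_{k,j}(\sigma)$ obeys the same recursion as $\pi_k$. At $\sigma=1$, that recursion multiplies successive differences by $\beta_k$. Hence $\chi_{k,j}(1)=g_{k,j}$.

Suppose first that $\beta_i\in\{0,1\}$ for all $i>j$. The value $\beta_i=1$ gives the Chebyshev recursion, and $\beta_i=0$ restarts it from the current term. So $\chi_{k,j}/(1+\beta_j)$ is a product of one Chebyshev polynomial of the second kind and some of the first kind. On $[-1,1]$, the modulus of each factor is at most its value at $1$.

In general, $\chi_{k,j}$ is affine in each $\beta_i$ with $i>j$. It is therefore a convex combination of the polynomials just described, with weights independent of $\sigma$. Hence $|\chi_{k,j}|\le g_{k,j}$ on $[-1,1]$, and so $\|\chi_{k,j}(A)\|\le g_{k,j}$. The same argument gives $|\pi_k|\le1$.

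Taking $A=1$, $u_0=0$, and $d_j=1$ shows that
$$
t_{k+1}=(1+\beta_k)(t_k+1)-\beta_kt_{k-1}\le2t_k+2 .
$$
Finally, $t_k$ is nondecreasing in each $\beta_i$. It equals $k$ if all $\beta_i$ vanish, and $k^2$ if $\beta_i=1$ for all $i\ge1$. ∎

**Lemma A.2.** *Let $\beta_k=k/(k+3)$, $1/2\le\rho<1$, $\cosh\alpha=1/\rho$, and $c_k=\pi_k(1/\rho)$. Then*
$$
g_{k,j}\le j+\tfrac32, \tag{A.2}
$$
$$
(1-\sigma^2)\sum_{k\ge0}\bigl(k+\tfrac32\bigr)\pi_k(\sigma)^2\le2,\qquad|\sigma|\le1, \tag{A.3}
$$
$$
\sum_{k\ge0}\frac{k+3/2}{c_k}\le\frac{9\rho}{1-\rho}, \tag{A.4}
$$
$$
c_k\ge\tfrac2{13}\,(1+k\alpha)^{-3/2}\,\mathrm e^{k\alpha}. \tag{A.5}
$$

*Proof.* By (A.1),
$$
g_{k,j}\le\frac{2j+3}{j+3}\sum_{l\ge j}\frac{(j+1)(j+2)(j+3)}{(l+1)(l+2)(l+3)}=j+\frac32 .
$$

For (A.3), we use a discrete analogue of the energy of Su et al. (2016):
$$
E_k=\bigl\{(k+2)\sigma\pi_k-k\pi_{k-1}\bigr\}^2+(1-\sigma^2)(k+2)^2\pi_k^2\ge0,\qquad E_0=4 .
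$$
Expanding the squares shows that
$$
E_{k+1}=\bigl\{(k+3)\pi_{k+1}-(k+1)\sigma\pi_k\bigr\}^2+(1-\sigma^2)(k+1)^2\pi_k^2 .
$$
The two expressions in braces coincide, because $(k+3)\pi_{k+1}=(2k+3)\sigma\pi_k-k\pi_{k-1}$. Hence $E_k-E_{k+1}=(1-\sigma^2)(2k+3)\pi_k^2$. Summation gives (A.3).

The $\pi_k$ are the Gegenbauer polynomials of index $3/2$, normalized by $\pi_k(1)=1$. We use two classical representations (Szegő, 1975, Chapter IV), valid for $\sigma\ge1$:
$$
\pi_k(\sigma)={}_2F_1\Bigl(-k,k+3;2;\frac{1-\sigma}2\Bigr)=\frac2\pi\int_{-1}^1\bigl(\sigma+\zeta\sqrt{\sigma^2-1}\bigr)^k\sqrt{1-\zeta^2}\,d\zeta .
$$
Put $\varepsilon=1/\rho-1\le1$ and $t=k(k+3)/4$. At $\sigma=1+\varepsilon$, all terms of the hypergeometric series are nonnegative. The first three give
$$
c_k\ge1+\varepsilon t+\frac{\varepsilon^2t(t-1)}3\ge a_k^2,\qquad a_k=1+\frac{\varepsilon k(k+3)}{12}.
$$
For $k\ge1$ we have $a_k-a_{k-1}=\varepsilon(k+1)/6$ and $k+\frac32\le\frac54(k+1)$. Therefore
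$$
\frac{k+3/2}{c_k}\le\frac{15}{2\varepsilon}\Bigl(\frac1{a_{k-1}}-\frac1{a_k}\Bigr).
$$
The sum in (A.4) is thus at most $\frac32+\frac{15}{2\varepsilon}\le9/\varepsilon$.

Finally, $\cosh\alpha+\zeta\sinh\alpha\ge\mathrm e^{\zeta\alpha}$ for $|\zeta|\le1$, by convexity. Restrict the integral to $\zeta\ge1-h$, where $h=1/(1+k\alpha)$, and use $1-\zeta^2\ge1-\zeta$ there. This gives
$$
c_k\ge\frac4{3\pi}\,\mathrm e^{k\alpha-1}h^{3/2}.
$$
Since $4/(3\pi\mathrm e)>2/13$, bound (A.5) follows. ∎
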